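# Exact accuracy of Gaussian approximations to the Nelson-Aalen tail product-limit process in $L^r$ norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how closely, and with what probability, the Nelson-Aalen tail product-limit process of randomly right-censored heavy-tailed data can be coupled with its Gaussian limit. The error is measured in a weighted $L^r$ norm, $1\le r<\infty$, over a bounded range of relative excesses. Both tails satisfy von Mises conditions with remainder $o(k^{-1/2})$, where $k$ is the number of extremes used. The least error attainable in probability is an explicit constant times $\sqrt{\log k/k}$, and one coupling attains it for all $r$. If $\sqrt{2v}$ times this error is allowed, $1/2\le v<1$, the least failure probability for the centred process is $k^{1/2-v+o(1)}$. For the uniform empirical process we find the exponents for every $v>0$, and show that the least expected error is asymptotically $\sqrt2$ times the least error in probability.

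## 1. Introduction

Consider independent non-negative random variables $X_1,\dots,X_n$ with continuous distribution function $F$. They are censored on the right by an independent sample $Y_1,\dots,Y_n$ with continuous distribution function $G$. The data are $Z_i:=\min(X_i,Y_i)$ and $\delta_i:=\mathbf 1\{X_i\le Y_i\}$, and the survival function of $Z_i$ is $\overline H=\overline F\,\overline G$. Suppose that $\overline F$ and $\overline G$ are regularly varying with indices $-1/\gamma_1$ and $-1/\gamma_2$. Put $1/\gamma:=1/\gamma_1+1/\gamma_2$. Then $p:=\gamma/\gamma_1$ is the limiting proportion of uncensored extremes.

With $Z_{i:n}$ the order statistics and $\delta_{[i:n]}$ their concomitants, the Nelson-Aalen estimator of $\overline F$ is
$$\overline F_n(z):=\exp\Big\{-\sum_{i:\,Z_{i:n}\le z}\frac{\delta_{[i:n]}}{n-i+1}\Big\}.$$
For integers $k=k_n$ with $k\to\infty$ and $k/n\to0$, Brahimi, Meraghni and Necir (2015) introduced the tail product-limit process
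$$D_n(x):=\sqrt k\Big(\frac{\overline F_n(xZ_{n-k:n})}{\overline F_n(Z_{n-k:n})}-x^{-1/\gamma_1}\Big).$$
For $p>1/2$ they approximated it, up to a bias term and an error $o_{\mathbf P}(1)$, by a Gaussian process. On $x\ge1$ that process has the law of
$$J(x):=x^{-1/\gamma_1}W\big(p(x^{1/\gamma}-1)\big),$$
where $W$ is a Wiener process.

Estimators of $\gamma_1$ under censoring were studied by Einmahl et al. (2008), Worms and Worms (2014) and Beirlant et al. (2019). Bladt and Rodionov (2023) treated general extreme Kaplan-Meier integrals. Recently, Necir et al. (2026) modified the tail process to cover strong censoring, and Necir (2026) proved the weighted approximation of empirical increments on which this approach relies.

Such approximations go back to Komlós, Major and Tusnády (1975), who obtained the optimal order $\log n/\sqrt n$ for the empirical process in the supremum norm. Csörgő et al. (1986) gave weighted versions, and Major and Rejtő (1988) treated the product-limit estimator. These results concern orders of magnitude. For a single sum of real variables, Rio (2011) found the exact asymptotic constant of the best coupling, and Bonis (2024) gave multivariate upper bounds of the same form.

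An approximation theorem involves two quantities: an error, and the probability that this error is exceeded. The goal of this paper is to find the best possible relation between them for $D_n$, over all couplings and in every $L^r$ norm with $1\le r<\infty$. To our knowledge, this relation was not known even for the uniform empirical process.

Several ideas are borrowed. Our couplings use successive splitting, as in Komlós et al. (1975), and polynomial perturbations of Gaussian vectors, as in Davie (2014). Linearizing a transport problem to obtain an exact logarithmic constant is the method of Ambrosio et al. (2019) for planar matching. The total variation comparison of multinomial and normal laws is due to Carter (2002) and Ouimet (2021). Orthogonal functions on many scales were used for lower bounds on couplings by Beck (1985). Our main new tool is a nonlinear test functional whose gradient is, to first order, a bounded martingale in the space variable.

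The main result is stated in Section 2, and complete data are treated in Section 3. Section 4 contains the proofs, and five auxiliary lemmas are collected in the Appendix.

## 2. Main result

Throughout, $\mathcal N$ is a standard normal variable, and
$$\kappa:=\frac1{12\sqrt3\,\pi},\qquad c_r:=(\mathbf E|\mathcal N|^r)^{1/r}.$$
Assume that $F$ and $G$ are absolutely continuous near infinity. Let $h=h_n$ solve $\overline H(h)=k/n$. Our assumption is the von Mises condition
$$\sqrt k\,A(h/2)\to0,\qquad A(t):=\operatorname*{ess\,sup}_{x\ge t}\Big(\Big|\frac{xF'(x)}{\overline F(x)}-\frac1{\gamma_1}\Big|+\Big|\frac{xG'(x)}{\overline G(x)}-\frac1{\gamma_2}\Big|\Big).\tag{2.1}$$
The centred process is
$$D_n^0:=D_n-b_n,\qquad b_n(x):=\sqrt k\big(\overline F(xh)/\overline F(h)-x^{-1/\gamma_1}\big).$$
Fix $T>1$ and a positive Lipschitz function $w$ on $[1,T]$, and set
$$\|y\|_{r,w}:=\Big(\int_1^T|w(x)y(x)|^rdx\Big)^{1/r},\qquad C_{r,w}:=c_r\Big(\int_1^Tw(x)^rx^{r/\gamma_2}dx\Big)^{1/r}.$$
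For $v>0$, define the least failure probability
$$\Pi_n(v):=\inf\mathbf P\Big(\|D_n^0-J\|_{r,w}>C_{r,w}\sqrt{\frac{v\kappa\log k}{k}}\Big),$$
where the infimum is over all couplings of $D_n^0$ and $J$.

**Theorem 2.1.** *Let $\gamma_1,\gamma_2>0$ and $1\le r<\infty$. Suppose that $k\to\infty$, $k/n\to0$ and (2.1) holds. Then*

*(i) $\Pi_n(v)\to1$ for $0<v<1/2$;*

*(ii) $\Pi_n(v)=k^{1/2-v+o(1)}$ for $1/2\le v<1$;*

*(iii) there are versions $J_n$ of $J$, the same for all $r$, such that*
$$\sqrt{\frac k{\log k}}\;\|D_n^0-J_n\|_{r,w}\overset{\mathbf P}{\longrightarrow}\frac{C_{r,w}}{\sqrt{24\sqrt3\,\pi}}.$$

By (i), no coupling achieves a smaller constant than that of (iii) with probability bounded away from zero.

**Remark 2.1.** The condition $p>1/2$ is not needed. Assertions (i) and (iii) also hold for the uncentred process $D_n$. Indeed, the derivative of $x^{1/\gamma_1}b_n(x)$ is $O(\sqrt kA(h/2))$ on $[1,T]$. By the Cameron-Martin formula, the total variation distance between the laws of $J\pm b_n$ and $J$ therefore tends to zero.

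**Remark 2.2.** The proof also covers the Kaplan-Meier estimator. It applies as well to the ordinary process $\sqrt n(\overline F_n-\overline F)$ and its Gaussian limit, on an interval $[0,T]$ where both hazard rates are continuous and positive. There $k$ is replaced by $n$ and $x^{1/\gamma_2}$ by $1/\overline G(x)$.

**Remark 2.3.** The exponents have a simple explanation. Measure the error in units of one jump of the process. Each unit of logarithmic scale then contributes a variance $\kappa$. All scales containing more than $k^v$ observations can be matched up to rounding, except with probability about $k^{1/2-v}$. The remaining scales leave an approximately normal error of variance $v\kappa\log k$. The theorem says that no other strategy does better.

## 3. The case of complete data

Let $\alpha_n$ be the uniform empirical process, $B$ a Brownian bridge and $\|\cdot\|_r$ the norm of $L^r[0,1]$. With infima over all couplings, put
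$$\Pi_n^*(v):=\inf\mathbf P\Big(\|\alpha_n-B\|_r>c_r\sqrt{\frac{v\kappa\log n}{n}}\Big).$$

**Theorem 3.1.** *Let $1\le r<\infty$. Then*

*(i) $1-\Pi_n^*(v)=\exp(-n^{1-2v+o(1)})$ for $0<v<1/2$;*

*(ii) $\Pi_n^*(v)=n^{1/2-\min(v,1)+o(1)}$ for $v\ge1/2$;*

*(iii) $\inf\mathbf E\|\alpha_n-B\|_r\sim c_r\sqrt{\kappa\log n/n}$;*

*(iv) there are Brownian bridges $B_n$, the same for all $r$, such that*
$$\sqrt{n/\log n}\,\|\alpha_n-B_n\|_r\overset{\mathbf P}{\longrightarrow}c_r\sqrt{\kappa/2}.\tag{3.1}$$
*Moreover, any sequence of couplings satisfying (3.1) for one $r>1$ satisfies*
$$\sqrt{n/\log n}\,(\alpha_n-B_n)(U)\overset{\mathcal D}{\longrightarrow}\sqrt{\kappa/2}\;\mathcal N,$$
*where $U$ is uniform on $[0,1]$ and independent of $(\alpha_n,B_n)$.*

**Remark 3.1.** By Strassen's (1965) theorem, $\Pi_n^*(v)$ is the supremum of $\mathbf P(\alpha_n\in E)-\mathbf P(B\in E^\varrho)$ over closed sets $E\subset L^r$. Here $E^\varrho$ is the closed neighbourhood of radius $\varrho=c_r\sqrt{v\kappa\log n/n}$. Thus (i) and (ii) describe the accuracy of Donsker's theorem without reference to any construction.

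## 4. Proofs

The letter $C$ denotes constants that may change from line to line. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability smaller than every negative power of the sample size. A variable $V$ has *scale* $s$ if $\mathbf P(|V-\mathbf EV|\ge x)\le4e^{-x^2/s^2}$ for all $x>0$. We write $r'$ for the exponent conjugate to $r$. Standard martingale results are taken from Hall and Heyde (1980), and concentration inequalities from Boucheron et al. (2013).

Let $e_1,\dots,e_d$ be bounded orthonormal functions on $[0,1]$, and let $\omega_1,\dots,\omega_d>0$. Define $\tau_{ijl}:=\int_0^1e_ie_je_l$ and
$$P(z):=\frac16\sum_{i,j,l}\frac{\tau_{ijl}\,\mathrm{He}_{ijl}(z)}{\omega_i^2+\omega_j^2+\omega_l^2},\qquad\mathcal S:=\frac16\sum_{i,j,l}\frac{\tau_{ijl}^2}{\omega_i^2+\omega_j^2+\omega_l^2},$$
where $\mathrm{He}_{ijl}(z):=z_iz_jz_l-z_i\mathbf 1_{j=l}-z_j\mathbf 1_{i=l}-z_l\mathbf 1_{i=j}$. For a standard normal vector $\mathbf N$, differentiation and the symmetry of $\tau$ give
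$$\tfrac16\mathbf E\langle\tau,\nabla^3P(\mathbf N)\rangle=\sum_i\omega_i^2\mathbf E(\partial_iP(\mathbf N))^2=\mathcal S,\qquad\sum_i\omega_i^2(z_i-\partial_i)\partial_iP=\tfrac16\sum\tau_{ijl}\mathrm{He}_{ijl}.\tag{4.1}$$

For an integer $b\ge4$ and $1\le i<b$, let $u_i$ equal $\sqrt2\cos(\pi i(s-\frac12)/b)$ on $[(s-1)/b,s/b)$, $s=1,\dots,b$. These functions form an orthonormal basis of the step functions with mean zero on this grid. Put $\hat u_i(y):=\int_0^yu_i$. We use two systems:

* system I has $e_i=u_i$ and $\omega_i=2b\sin(\pi i/2b)$, for $i<b$;
* system II has $e_i=\omega_i\hat u_i$ and $\omega_i=1/\|\hat u_i\|_2$, for $i\le b/\log b$.

By Lemma 5.1, the $\hat u_i$ are orthogonal, and as $b\to\infty$ the corresponding values of $\mathcal S$ satisfy
$$\mathcal S_{\rm I}\le(\kappa+o(1))\log b,\qquad\mathcal S_{\rm II}\ge(\kappa-o(1))\log b.\tag{4.2}$$

### 4.1. A separating functional

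For each $n$, let $S_n$ be the sum of $n$ independent copies of a centred process
$$\psi(t)=a_n(\theta)\mathbf 1\{\theta\le t\}+\psi^\circ(t),\qquad0\le t\le1.\tag{4.3}$$
Here $\theta\in[0,1]\cup\{\infty\}$ has density $g_n$ on $[0,1]$. The supremum and the Lipschitz constant of $\psi^\circ$ are bounded by a fixed constant. We assume that $a_n\to a$ and $g_n\to g$ uniformly, with $a$ and $g$ continuous and positive. Let $\mathbb G_n$ be a centred Gaussian process with the covariance of $S_n$.

**Proposition 4.1.** *Let $1\le r<\infty$ and $0<v<v'<1$. There are functionals $\Phi_n$ and sets $\mathcal A_n$ of paths, depending only on $a,g,r,v,v'$, with the following properties for large $n$.*

*(a) $|\Phi_n(x)-\Phi_n(y)|\le C\|x-y\|_1$ for all $x,y$, and $\Phi_n(x)-\Phi_n(y)\le\|x-y\|_r$ if $y\in\mathcal A_n$.*

*(b) There is a partition into intervals of length at most $n^{v'-1}$ such that adding a step function on this partition does not change $\Phi_n$.*

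*(c) $\mathbf P(\mathbb G_n\notin\mathcal A_n)\le\exp(-n^{1-v'}/\log^Cn)$.*

*(d) $\Phi_n(S_n)$ and $\Phi_n(\mathbb G_n)$ have scale $n^{v'-1/2}\log^Cn$.*

*(e) $\mathbf E\Phi_n(S_n)-\mathbf E\Phi_n(\mathbb G_n)\ge c_r\|a\|_r\sqrt{v\kappa\log n}$.*

*Proof.* **Step 1: construction.** Fix $\epsilon>0$ so small that $(1-\epsilon)^2\sqrt{v'-\epsilon}>(1+4\epsilon)\sqrt v$. We use system II with a large fixed $b$. By (4.1) and (4.2), cutting off $P$ far from the origin and normalizing gives $\Theta\in C_c^\infty(\mathbb R^d)$ with
$$\sum_i\omega_i^2\mathbf E(\partial_i\Theta(\mathbf N))^2=1,\qquad s_b:=\tfrac16\mathbf E\langle\tau,\nabla^3\Theta(\mathbf N)\rangle\ge(1-\epsilon)\sqrt{\kappa\log b}.$$
Approximating $f^*(x):=\operatorname{sign}(x)|x/c_r|^{r-1}$, choose an odd $f\in C_c^\infty(\mathbb R)$ with
$$\|f(\mathcal N)\|_{L^{r'}}\le1,\qquad\mathbf Ef'(\mathcal N)=\mathbf E\,\mathcal Nf(\mathcal N)\ge(1-\epsilon)c_r.$$
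Put $f_s(x):=\mathbf Ef(x+\sqrt{1-s}\,\mathcal N)$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ for $|x|\le\|f\|_\infty+\epsilon$ and to $0$ for $|x|\ge\|f\|_\infty+2\epsilon$.

Take the $b$-adic partitions of $[0,1]$ whose cell length $\ell$ satisfies $n^\epsilon\le n\ell\le n^{v'}$. Number them from coarse to fine as levels $j=1,\dots,L$, with cell lengths $\ell_j$, and put $m_j:=n\ell_j$. Then $L\sim(v'-\epsilon)\log n/\log b$. Let $K:=\lceil(\log L)^2\rceil$, so that $L^Cb^{-K/2}\to0$ for every $C$ and $K/\sqrt L\to0$.

For a cell $I$ of level $j$ with left endpoint $t_I$, set $\sigma_I:=a(t_I)\sqrt{g(t_I)m_j}$. For a path $x$, define $z_I=z_I(x)\in\mathbb R^d$ by
$$z_{I,i}:=-\frac{\omega_i}{\sigma_I}\int_0^1x(t_I+\ell_jy)u_i(y)\,dy.$$
For $t=t_I+\ell_jy\in I$, put
$$\xi_j(t):=-L^{-1/2}\sum_i\omega_i\,\partial_i\Theta(z_I)\,u_i(y).$$
For each fixed path, the $\xi_j$ are martingale differences on $[0,1]$ with Lebesgue measure, bounded by $CL^{-1/2}$. With empty sums equal to $0$ and empty products equal to $1$, define
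$$M_j:=\sum_{i\le j}\xi_i,\qquad\Gamma_j^\circ:=\sum_{i\le j}f'_{i/L}(M_{i-K})\xi_i,$$
$$\rho_j:=f'_{j/L}(M_{j-K})\prod_{i\le j-K}\chi(\Gamma_i^\circ),\qquad\Gamma:=\sum_{j\le L}\rho_j\xi_j.$$
On a cell $I$ of level $j$, the function $\rho_j$ is a constant $\rho_I$, bounded by $C$. It depends only on the vectors $z_{I'}$ of the ancestors of $I$ at levels at most $j-K$. Its derivatives of order at most four in these vectors are bounded by $L^C$.

The products in $\rho_j$ are non-increasing in $j$. By Abel summation, $\Gamma$ is a convex combination of those $\Gamma_j^\circ$ whose product is non-zero. For such $j$ we have $|\Gamma^\circ_{j-K}|\le\|f\|_\infty+2\epsilon$. Hence
$$|\Gamma|\le\|f\|_\infty+2\epsilon+CK/\sqrt L.\tag{4.4}$$

Let $\vartheta$ equal $(a(t_I)/\|a\|_r)^{r-1}$ on each cell $I$ of level $1$, and write $\vartheta_I$ for its value on any cell. Finally, define
$$\Phi^\circ(x):=L^{-1/2}\sum_{j=1}^L\ \sum_{I\text{ of level }j}\ell_j\vartheta_I\sigma_I\,\rho_I(x)\,\Theta(z_I(x)),$$
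$$\Phi_n:=\frac{\Phi^\circ}{1+4\epsilon},\qquad\mathcal A_n:=\{y:\|\vartheta\Gamma(y)\|_{r'}\le1+3\epsilon\}.$$
Property (b) holds because the $u_i$ have mean zero.

**Step 2: proof of (a).** Let $\Delta:=x-y$, and let $d_j(t)$ be the average of $|\Delta|$ over the cell $I$ of level $j$ containing $t$. Then $|z_I(\Delta)|\le Cd_j/\sqrt{m_j}$. Replacing every $\rho_I(x)$ by $\rho_I(y)$ therefore changes $\Phi^\circ(x)$ by at most
$$L^C\sum_j\sum_{i\le j-K}\sqrt{m_j/m_i}\,\|\Delta\|_1=o(1)\|\Delta\|_1.$$

Let $\nu(t)$ be the first level at which $d_j(t)>\sqrt{m_j}$, or $L+1$ if there is none. The set $\{\nu>j\}$ is a union of cells of level $j$. On these cells we expand $\Theta$ to first order at $z_I(y)$. On the other cells we use the boundedness of $\Theta$ and $\sum_{j\ge\nu}\sqrt{m_j}\le2\sqrt{m_\nu}$. With $\Gamma^\nu:=\sum_{j<\nu}\rho_j(y)\xi_j(y)$, this gives
$$\Phi^\circ(x)-\Phi^\circ(y)\le\int\Delta\,\vartheta\,\Gamma^\nu+\frac C{\sqrt L}\sum_j\int\min\Big(\frac{d_j^2}{\sqrt{m_j}},\sqrt{m_j}\Big)+o(1)\|\Delta\|_1.$$
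The function $R_j(u):=u\sqrt{m_j}/(u+\sqrt{m_j})$ is concave. Since $m_{j+1}\le m_j/4$,
$$R_j(u)-R_{j+1}(u)\ge\tfrac16\min\big(u^2/\sqrt{m_j},\sqrt{m_j}\big).$$
Jensen's inequality gives $\int R_{j+1}(d_j)\ge\int R_{j+1}(d_{j+1})$. By telescoping, the sum over $j$ above is at most $6\int R_1(d_1)\le6\|\Delta\|_1$. Thus, uniformly in $x$ and $y$,
$$\Phi^\circ(x)-\Phi^\circ(y)\le\int\Delta\,\vartheta\,\Gamma^\nu+o(1)\|\Delta\|_1.\tag{4.5}$$
By optional stopping, $\vartheta\Gamma^\nu$ is a conditional expectation of $\vartheta\Gamma(y)$. Its $L^{r'}$ and $L^\infty$ norms are therefore no larger. Hölder's inequality and (4.4) yield (a).

**Step 3: proof of (d).** Since $\int_y^1u_i=-e_i(y)/\omega_i$, representation (4.3) gives, for a cell of level $j$,
$$\sigma_Iz_{I,i}(\psi)=a_n(\theta)\,e_i\big((\theta-t_I)/\ell_j\big)\mathbf 1\{\theta\in I\}+O(\ell_j).\tag{4.6}$$
Consequently, uniformly in $I$,
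$$n\mathbf Ez_I(\psi)^{\otimes2}=\mathrm{Id}+o(1),\qquad n\mathbf Ez_I(\psi)^{\otimes3}=\frac{\tau+o(1)}{\sqrt{g(t_I)m_j}}.\tag{4.7}$$
If $I'$ is the ancestor of $I$ at level $i$, then (4.6) also gives
$$|\operatorname{Cov}(z_I(\mathbb G_n),z_{I'}(\mathbb G_n))|\le Cb^{-(j-i)/2}.\tag{4.8}$$

Let $\Psi$ be a function of the vectors $z_I$ with $|\nabla_{z_I}\Psi|\le\beta_j$ on level $j$. By (4.6), changing one summand of $S_n$ changes $\Psi$ by at most $C\sum_j\beta_jm_j^{-1/2}$. Likewise, any linear form in the $z_I(\mathbb G_n)$ with coefficients bounded by $\beta_j$ has variance at most $Cn(\sum_j\beta_jm_j^{-1/2})^2$. The bounded differences inequality and Gaussian concentration show that
$$\Psi(S_n)\text{ and }\Psi(\mathbb G_n)\text{ have scale }C\sum_j\beta_j\ell_j^{-1/2}.\tag{4.9}$$
For $\Psi=\Phi_n$ we may take $\beta_j=L^C\ell_j\sqrt{m_j}$, which proves (d).

**Step 4: proof of (c).** Take the path $\mathbb G_n$ and an independent point $t$, uniform in an arbitrary cell of level $1$. Include $\mathbb G_n$ in the initial $\sigma$-field. The martingale differences $\xi_j$ then have conditional variances $L^{-1}\sum_i\omega_i^2(\partial_i\Theta(z_I))^2$, where $I$ is the cell of level $j$ containing $t$.

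For jointly Gaussian vectors $V,V'$, the Gaussian interpolation formula gives
$$|\operatorname{Cov}(\Psi_1(V),\Psi_2(V'))|\le\sum_{i,l}\|\partial_i\Psi_1\|_\infty\|\partial_l\Psi_2\|_\infty|\operatorname{Cov}(V_i,V'_l)|.\tag{4.10}$$
By (4.7), (4.8) and (4.10), given $t$, the sum of the conditional variances up to $\lfloor sL\rfloor$ has mean $s+o(1)$ and variance $O(1/L)$. The martingale invariance principle shows that $M_{\lfloor sL\rfloor}$ converges weakly to a Wiener process $W_s$.

The function $(s,x)\mapsto f'_s(x)$ is bounded and Lipschitz. So the integrands in $\Gamma^\circ$ can be approximated in mean square by predictable step processes with a fixed number of steps. Doob's inequality and Itô's formula then give the convergence of processes
$$\Gamma^\circ_{\lfloor sL\rfloor}\overset{\mathcal D}{\longrightarrow}\int_0^sf'_u(W_u)\,dW_u=f_s(W_s).$$
As $|f_s|\le\|f\|_\infty$, all the factors $\chi$ equal $1$ with probability tending to one. Also $\mathbf Ef'_s(W_s)=\mathbf Ef'(\mathcal N)$. Hence, uniformly over the cells of level $1$,
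$$\Gamma\overset{\mathcal D}{\longrightarrow}f(\mathcal N),\qquad L^{-1}\sum_j\mathbf E\rho_j\to\mathbf Ef'(\mathcal N).\tag{4.11}$$

If $r=1$, then $\mathcal A_n$ contains every path, by (4.4). If $r>1$, then (4.4) and (4.11) give $\limsup\mathbf E\|\vartheta\Gamma(\mathbb G_n)\|_{r'}^{r'}\le1$. Applying (4.9) to $\|\vartheta\Gamma\|_{r'}^{r'}$, with $\beta_j=L^C\ell_j$, proves (c).

**Step 5: proof of (e).** Fix a cell $I$ of level $j$, and put $m:=m_j$ and $\Psi:=\rho_I\Theta(z_I)$. Let $V_1:=|z_I(\psi)|$ and $V_2:=L^C\sum|z_{I'}(\psi)|$, the sum being over the ancestors at levels at most $j-K$. By (4.6),
$$n\mathbf E(V_1+V_2)^2\le L^C,\qquad V_1\le Cm^{-1/2},\qquad V_2\le L^Cb^{-K/2}m^{-1/2}.$$
Following Lindeberg, replace the summands of $S_n$ one at a time by Gaussian ones, and expand $\Psi$ to third order. The terms of order one and two cancel, and the Gaussian terms of order three vanish. The remainders add up to $O(L^C/m)$. The third-order terms in which a derivative falls on $\rho_I$ add up to at most
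$$Cn\,\mathbf EV_2(V_1+V_2)^2=o(m^{-1/2}).$$

What remains is one sixth of the third moment in (4.7), paired with the average of the means of $\rho_I\nabla^3\Theta(z_I)$ at the hybrid sums. The same replacement, with a third-order remainder, shows that each of these means differs from the mean at $\mathbb G_n$ by $O(L^Cm^{-1/2})=o(1)$. By (4.8) and (4.10), the mean at $\mathbb G_n$ factorizes up to $O(L^Cb^{-K/2})$. Hence, uniformly in $I$,
$$\sigma_I\big(\mathbf E\Psi(S_n)-\mathbf E\Psi(\mathbb G_n)\big)=a(t_I)\,s_b\,\mathbf E\rho_I(\mathbb G_n)+o(1).$$
Summing over the cells, and using (4.11) and $\int\vartheta a\to\|a\|_r$, we obtain
$$\mathbf E\Phi^\circ(S_n)-\mathbf E\Phi^\circ(\mathbb G_n)=\sqrt L\,\big(s_b\|a\|_r\mathbf Ef'(\mathcal N)+o(1)\big).$$
The choice of $\epsilon$ gives (e). $\square$

We shall combine this proposition with the following observation. Suppose that $V$ is centred, has scale $s=n^{v'-1/2}\log^Cn$, and satisfies $V\le-1$ outside an event $\mathcal B$. Then
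$$\mathbf P(\mathcal B^c)\le4e^{-1/s^2},\qquad\text{and}\qquad\mathbf P(\mathcal B)\ge n^{1/2-v'-o(1)}\ \text{ if }v'>1/2.\tag{4.12}$$
The first bound is immediate. The second follows from
$$\mathbf P(\mathcal B^c)\le-\mathbf E[V;\mathcal B^c]=\mathbf E[V;\mathcal B]\le s\log n\;\mathbf P(\mathcal B)+o(1).$$

### 4.2. Construction of the couplings

**Proposition 4.2.** *There are couplings $(\alpha_n,B_n)$ such that, for all $r\ge1$,*
$$\limsup_{n\to\infty}\,(n/\log n)^{r/2}\,\mathbf E\|\alpha_n-B_n\|_r^r\le c_r^r\kappa^{r/2}.$$

*Proof.* Fix $b$ and use system I. Put
$$\beta(z):=\sum_iz_i\hat u_i,\qquad\pi_b(z):=\sum_i\omega_i^2\,\partial_iP(z)\,\hat u_i.$$
Then $\beta(\mathbf N)$ is a Brownian bridge interpolated linearly between the points $s/b$. The process $\pi_b(\mathbf N)$ is centred, and $\mathbf E\|\pi_b(\mathbf N)\|_2^2\le\mathcal S_{\rm I}$ by (4.1) and Lemma 5.1. For each $N\ge0$, Lemma 5.3 couples $\mathbf N$ with the corresponding interpolation $\Sigma_N$ of $\sqrt N\alpha_N$ so that
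$$\Sigma_N=\sqrt N\beta(\mathbf N)+\pi_b(\mathbf N)+\varrho_N,\qquad\limsup_{N\to\infty}\mathbf E\|\varrho_N\|_\infty^q\le1\quad\text{for all }q\ge1.\tag{4.13}$$
The remainder is centred because the other terms are.

Let $L:=\lfloor\log n/\log b\rfloor$ and $m_j:=nb^{-j}$. Start with $n$ points in $[0,1]$. For $j=0,\dots,L-1$, split the $N_I$ points of each cell $I$ of length $b^{-j}$ among its $b$ subcells by means of (4.13). Do this independently over the cells, given the previous levels. The resulting vectors $\mathbf N_I$ are independent and standard normal. In each final cell, place the points uniformly and take an independent bridge.

Let $\sqrt nB$ be the sum of the functions $\sqrt{m_j}\,\beta(\mathbf N_I)$ and of $\sqrt{m_L}$ times the final bridges, each rescaled to its cell. By Lévy's construction, $B$ is a Brownian bridge. Let $I_j$ be the cell of length $b^{-j}$ containing $t$, and let $y_j:=b^jt\bmod1$. Then
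$$\sqrt n(\alpha_n-B)(t)=\sum_{j<L}\pi_b(\mathbf N_{I_j})(y_j)+\sum_{j<L}\Big[\big(\sqrt{N_{I_j}}-\sqrt{m_j}\big)\beta(\mathbf N_{I_j})+\varrho_{I_j}\Big](y_j)+R(t),$$
where each moment of $R(t)$ is bounded uniformly in $n$ and $t$.

For fixed $t$, the first sum has independent centred terms with bounded moments of every order. By the ergodic theorem for $t\mapsto bt\bmod1$, its variance divided by $L$ tends to $\mathbf E\|\pi_b(\mathbf N)\|_2^2$ for almost every $t$. The central limit theorem, Rosenthal's inequality and dominated convergence bound its norm in $L^r(\mathbf P\otimes dt)$ by $(c_r\sqrt{\mathcal S_{\rm I}}+o(1))\sqrt L$.

The second sum is a martingale. Let $q:=\max(r,2)$ and note that $|\sqrt N-\sqrt m|\le|N-m|/\sqrt m$. Its terms are thus bounded in $L^q(\mathbf P)$. By (4.13), once $m_j$ exceeds a constant depending on $b$ and $r$, the bound depends on $r$ only. Burkholder's inequality bounds the norm of this sum by $(C_r+o(1))\sqrt L$, with $C_r$ independent of $b$.

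Altogether, the norm of the error is at most
$$\Big(\frac{c_r\sqrt{\mathcal S_{\rm I}}+C_r}{\sqrt{\log b}}+o(1)\Big)\sqrt{\log n}.$$
By (4.2), letting $b=b(n)\to\infty$ slowly enough proves the claim for all rational $r$. Monotonicity of the norms gives it for all $r$. $\square$

**Proposition 4.3.** *Let $0<v<1$, and divide $[0,1]$ into $\lceil n^{1-v}\rceil$ equal cells. There are a coupling $(\alpha_n,B)$, an event $\Omega_n$ and a process $\Delta_n$ such that $|\sqrt n(\alpha_n-B)-\Delta_n|\le1/2$ on $\Omega_n$, and the following hold for all $r\ge1$.*

*(a) $\mathbf P(\Omega_n^c)\le Cn^{1/2-v}$. If $\mathbf P(\Delta_n\in E)\ge3/4$, then $\mathbf P(\Omega_n\cap\{\Delta_n\in E\})\ge\exp(-C(1+n^{1-2v}))$.*

*(b) Let $\varpi_n\ge0$ be uniformly bounded functions whose upper Riemann sums over the cells tend to a number $\varpi$. Then w.o.p.*
$$\int\varpi_n|\Delta_n|^r\le(\varpi+o(1))\,c_r^r\,(v\kappa\log n)^{r/2}.$$

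*(c) For uniformly bounded kernels $\mathcal K_n$, w.o.p. $\|\int\mathcal K_n(\cdot,u)\Delta_n(u)\,du\|_r\le1$. Also $\|\Delta_n\|_\infty\le n^{(1+v)/4}$ w.o.p.*

*Proof.* Let $\ell$ be the cell length and $m:=n\ell$. Add independent uniform variables on $[-1/2,1/2]$ to the cumulative counts at the interior grid points. Couple the resulting vector maximally with the values of $nt+\sqrt nB(t)$ at those points, and let $\Omega_n$ be the event that they agree.

Given these variables, fill the cells independently. In a cell $I$ with $N$ points, use the pair $(\alpha_N,B_N)$ of Proposition 4.2 for the local empirical process and the local bridge, with $\alpha_0:=0$. Let $\Delta_n$ be the concatenation of the rescaled processes
$$\Delta_I:=\sqrt N\alpha_N-\sqrt mB_N=\sqrt N(\alpha_N-B_N)+(\sqrt N-\sqrt m)B_N.$$

By Lemma 5.4, the Kullback-Leibler divergence of the perturbed counts from the Gaussian vector is $\mathrm{KL}\le Cn^{1-2v}$. Pinsker's inequality gives the first part of (a). Let $\mathcal L$ be the log-likelihood ratio evaluated at the perturbed counts. Given these counts and $\Delta_n$, the probability of $\Omega_n$ is $\min(1,e^{-\mathcal L})$. Since $\mathbf E\mathcal L^+\le\mathrm{KL}+1$, we have $\mathcal L\le2(\mathrm{KL}+1)$ with probability at least $1/2$. The second part follows.

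Multinomial counts are independent Poisson counts conditioned on an event of probability of order $n^{-1/2}$. So it suffices to prove (b) and (c) for Poisson counts. The $\Delta_I$ are then independent, identically distributed and centred, with
$$\mathbf E\|\Delta_I\|_q^q\le(1+o(1))\,c_q^q\,(\kappa\log m)^{q/2}\quad\text{for every }q\ge1.$$
By Rosenthal's inequality, the variables
$$\sum_I\ell\,\big(\sup\nolimits_I\varpi_n\big)\big(\|\Delta_I\|_r^r-\mathbf E\|\Delta_I\|_r^r\big)\qquad\text{and}\qquad\int\mathcal K_n(t,u)\Delta_n(u)\,du$$
have $L^q(\mathbf P)$ norms $O(\sqrt\ell\,\log^Cn)$ for every $q$, uniformly in $t$. Markov's inequality gives (b) and the first part of (c). The last part holds because all moments of $\|\Delta_I\|_\infty/\sqrt m$ are bounded. $\square$

### 4.3. Proof of Theorem 3.1

The process $S_n=\sqrt n\alpha_n$ satisfies (4.3) with $a=g=1$, and $\mathbb G_n=\sqrt nB$.

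*Lower bounds for $\Pi_n^*$.* Let $v<v_1<v'<1$, and apply Proposition 4.1 to $(v_1,v')$. Given any coupling, let $V$ be $\Phi_n(S_n)-\Phi_n(\mathbb G_n)$ minus its mean. Let $\mathcal B$ be the union of the event defining $\Pi_n^*(v)$ and $\{\mathbb G_n\notin\mathcal A_n\}$. By (a) and (e), $V\le-1$ outside $\mathcal B$ for large $n$. Now apply (c), (d) and (4.12), and let $v'\downarrow v$. This gives the lower bounds for $\Pi_n^*(v)$ in (i) and (ii) when $v<1$.

For $v\ge1$, apply the functional $x\mapsto-\int_0^12t\,x(t)\,dt$, normalized to unit variance. It sends $B$ to a standard normal variable. It sends $\alpha_n$ to a standardized sum $V_n$ of squared uniform variables, whose skewness $s_3$ is positive. Edgeworth's expansion (Feller, 1971, Section XVI.4) gives, uniformly in $z$,
$$\mathbf P(V_n>z)=\mathbf P(\mathcal N>z)+\frac{s_3(z^2-1)\varphi(z)}{6\sqrt n}+O(1/n),$$
where $\varphi$ is the normal density. With $z=(\log n)^{1/3}$, we get
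$$\Pi_n^*(v)\ge\mathbf P(V_n>z)-\mathbf P\big(\mathcal N>z-C\sqrt{\log n/n}\big)\ge n^{-1/2-o(1)}.$$

*Upper bounds for $\Pi_n^*$.* Apply Proposition 4.3 (a) and (b), with $\varpi_n=1$ and a parameter increasing to $\min(v,1)$. This completes (i) and (ii).

*Proof of (iii).* The upper bound follows from Proposition 4.2. For the lower bound, Proposition 4.1 (a) gives
$$\Phi_n(S_n)-\Phi_n(\mathbb G_n)\le\|S_n-\mathbb G_n\|_r+C\|S_n-\mathbb G_n\|_1\mathbf 1\{\mathbb G_n\notin\mathcal A_n\}.$$
The last term has mean $o(1)$, by (c) and the Cauchy-Schwarz inequality. Take expectations, use (e), and let $v\uparrow1$.

*Proof of (iv).* The couplings of Proposition 4.3 do not depend on $r$. Letting their parameter decrease slowly to $1/2$ gives the upper bound in (3.1) for all rational $r$, hence for all $r$. The lower bound follows from (i).

Now assume (3.1) for one $r>1$. Put $\Delta:=S_n-\mathbb G_n$ and $s_n^2:=\frac\kappa2\log n$. Choose events $E_n$ of probability tending to one on which $\|\Delta\|_r\le(c_r+o(1))s_n$. Let $\mathcal E$ be a subsequential limit in law of $\mathcal E_n:=\mathbf 1_{E_n}\Delta(U)/s_n$. Then $\mathbf E|\mathcal E|^r\le c_r^r$.

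Use the construction of Proposition 4.1 with $v<v'<1/2$. On $E_n$, the set $\{\nu\le L\}$ has measure at most $\|\Delta\|_1/\sqrt{m_L}=o(1)$. Since $r>1$, we may replace $\Gamma^\nu$ by $\Gamma$ in (4.5) at a cost $o(s_n)$. Properties (d) and (e) then give
$$\liminf\mathbf E\big[\mathcal E_n\,\Gamma(\mathbb G_n)(U)\big]\ge c_r\sqrt{2v}.$$
By (4.11) and uniform integrability, some coupling of $\mathcal E$ and $\mathcal N$ has $\mathbf E\,\mathcal Ef(\mathcal N)\ge c_r\sqrt{2v}$. Let $v\uparrow1/2$, choosing $f$ so that $f(\mathcal N)\to f^*(\mathcal N)$ in $L^{r'}$. The monotone coupling, which maximizes $\mathbf E\,\mathcal Ef^*(\mathcal N)$, thus satisfies $\mathbf E\,\mathcal Ef^*(\mathcal N)\ge c_r$. This is the equality case of Hölder's inequality, so $\mathcal E=\mathcal N$. $\square$

### 4.4. Proof of Theorem 2.1

#### 4.4.1. Conditioning on the threshold

Put $A_n:=A(h/2)$. By Bernstein's inequality for binomial variables, $Z_{n-k:n}$ lies in
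$$\mathcal T_n:=\{y:|\log(y/h)|\le C\sqrt{\log k/k}\}$$
except with probability $O(1/k)$. Given $Z_{n-k:n}=y$, the $k$ larger observations divided by $y$ form a censored sample. Its survival functions are $\overline F_y(x):=\overline F(xy)/\overline F(y)$ and $\overline G_y(x):=\overline G(xy)/\overline G(y)$. The ratio in $D_n$ is the Nelson-Aalen estimator $\widehat S$ of $\overline F_y$ computed from this sample.

For $y\in\mathcal T_n$, the two hazard rates $\lambda_y,\mu_y$ are within $A_n$ of those of the Pareto model, which we label $y=\infty$. Differentiation in $\log y$ gives
$$|\overline F_y-\overline F_h|\le2A_n|\log(y/h)|=o(\sqrt{\log k}/k).\tag{4.14}$$
The conditional estimates below hold along every sequence $y_n\in\mathcal T_n$, hence uniformly on $\mathcal T_n$. We relabel $[1,T]$ as $[0,1]$ by an affine map, which multiplies $\|\cdot\|_{r,w}$ and $C_{r,w}$ by the same factor.

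Write $\overline H_y:=\overline F_y\overline G_y$, $H_y^{(1)}(t):=\int_0^t\lambda_y\overline H_y$ and $H_y^{(0)}(t):=\int_0^t\mu_y\overline H_y$. Let $N(t)$ count the uncensored observations up to $t$, and let $Y(t)$ count all observations exceeding $t$. Define
$$\zeta(t):=\frac1{\sqrt k}\int_0^t\frac{dN-Y\lambda_y\,ds}{\overline H_y},\qquad\eta(t):=\sqrt k\Big(\frac{Y(t)}{k\overline H_y(t)}-1\Big).$$
The process $\zeta$ is a martingale with variance $\int_0^t\sigma_y^2$, where $\sigma_y^2:=\lambda_y/\overline H_y$.

In the manner of Einmahl and Koning (1992), we generate each observation from one uniform variable $U$. It is uncensored and at most $t$ when $U\le H^{(1)}_y(t)$. It is censored and at most $t$ when $1-U\le H_y^{(0)}(t)$. Integration by parts gives
$$\begin{aligned}\eta&=\frac{\alpha_k(1-H_y^{(0)})-\alpha_k(H_y^{(1)})}{\overline H_y},\\ \zeta(t)&=\frac{\alpha_k(H_y^{(1)}(t))}{\overline H_y(t)}-\int_0^t\frac{\mu_y\,\alpha_k(H_y^{(1)})+\lambda_y\,\alpha_k(1-H_y^{(0)})}{\overline H_y}\,ds.\end{aligned}\tag{4.15}$$

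At polynomially small probabilities, the quadratic term in the expansion of $\widehat S$ must be kept. Let $N_0:=\lceil\log^6k\rceil$ and $t_l:=l/N_0$. Set $\Xi_{-1}:=0$ and
$$\Xi_l:=-\sum_{0\le i<l}\eta(t_i)\big(\zeta(t_{i+1})-\zeta(t_i)\big)-\tfrac12\zeta(t_l)^2.$$
Let $\Xi=\Xi(\zeta,\eta)$ be the piecewise linear function with value $\Xi_{l-1}$ at $t_l$. This delay makes its derivative adapted. By Lemma 5.5 and (4.14), w.o.p. and uniformly on $[0,1]$,
$$-\sqrt kD_n^0=\overline F_y\,(\sqrt k\,\zeta+\Xi)+o(\sqrt{\log k}),\qquad|\Xi'|\le N_0.\tag{4.16}$$

For a Wiener process $W$, put $J_y(W):=-\overline F_y\int_0^\cdot\sigma_y\,dW$. Then $J_\infty(W)$ has the law of $J$. Since $\overline F_y-\overline F_\infty$ and $\sigma_y-\sigma_\infty$ are $O(A_n)$,
$$\mathbf P\big(\|J_y(W)-J_\infty(W)\|_\infty>CA_nx\big)\le Ce^{-x^2},\qquad x>0.\tag{4.17}$$

#### 4.4.2. Lower bound

The process $S_y:=\sqrt k\,w\overline F_y\zeta$ is a sum of $k$ processes of the form (4.3). Here $\theta$ is the time of an uncensored observation, the jump size is $w/\overline G_y$ and the density is $\lambda_y\overline H_y$. The limiting jump size $a=w/\overline G_\infty$ satisfies $c_r\|a\|_r=C_{r,w}$. The Gaussian counterpart of $S_y$ is $\mathbb G_y:=-\sqrt k\,wJ_y$.

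Let $v<v_1<v'<1$. Let $\Phi$ and $\mathcal A$ be given by Proposition 4.1 for $(v_1,v')$ and sample size $k$. They do not depend on $y$, and the proposition also applies to $y=\infty$. By (a) and (4.17),
$$|\mathbf E\Phi(\mathbb G_y)-\mathbf E\Phi(\mathbb G_\infty)|\le C\sqrt kA_n\to0.$$

Take any coupling of $D_n^0$ and $J$, extended so as to carry the sample. Put $\mathbb G_\infty=-\sqrt k\,wJ$ and, with $y=Z_{n-k:n}$,
$$V:=\big(\Phi(S_y)-\mathbf E[\Phi(S_y)\mid y]\big)\mathbf 1\{y\in\mathcal T_n\}-\big(\Phi(\mathbb G_\infty)-\mathbf E\Phi(\mathbb G_\infty)\big).$$
This variable is centred and has scale $k^{v'-1/2}\log^Ck$, whatever the dependence between $J$ and the threshold.

Except with probability $O(1/k)$, we have $y\in\mathcal T_n$, relation (4.16) holds and $\mathbb G_\infty\in\mathcal A$. In that case $w\overline F_y\Xi$ is uniformly within $o(1)$ of a step function on the partition in (b). Properties (a) and (b) then give
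$$\Phi(S_y)-\Phi(\mathbb G_\infty)\le\sqrt k\,\|D_n^0-J\|_{r,w}+o(\sqrt{\log k}).$$
By (e), $V\le-1$ outside the union of the event defining $\Pi_n(v)$ and an event of probability $O(1/k)$. Apply (4.12) and let $v'\downarrow v$. This proves (i) and the lower bound in (ii).

#### 4.4.3. Upper bound

The case $v=1/2$ is trivial, so let $1/2<v_1<v<1$. Take the coupling $(\alpha_k,B)$ of Proposition 4.3 with parameter $v_1$, independently of the threshold. Define $\zeta^B$ and $\eta^B$ by (4.15) with $B$ in place of $\alpha_k$.

The derivatives of $H_y^{(0)}$ and $H_y^{(1)}$ are bounded away from zero. After a change of variables, the integral in (4.15) is therefore an operator with a bounded kernel, and Proposition 4.3 (c) applies to it. To the first term of $\zeta$ we apply Proposition 4.3 (b), with
$$\varpi_n:=\frac{(w/\overline G_y)^r}{\lambda_y\overline H_y}\circ\big(H_y^{(1)}\big)^{-1}\quad\text{on }[0,H_y^{(1)}(1)],$$
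and $\varpi_n:=0$ elsewhere. Its upper Riemann sums tend to $\|a\|_r^r$.

On $\Omega_k$, the differences $\zeta-\zeta^B$ and $\eta-\eta^B$ are uniformly $O(k^{(v_1-1)/4})$ w.o.p. Hence $\Xi^B:=\Xi(\zeta^B,\eta^B)$ differs from $\Xi$ by $o(1)$. Put $\widetilde\zeta:=\zeta^B+k^{-1/2}\Xi^B$. By (4.16), except with probability $O(k^{1/2-v_1})$,
$$\|D_n^0+\overline F_y\widetilde\zeta\|_{r,w}\le(C_{r,w}+o(1))\sqrt{v_1\kappa\log k/k}.\tag{4.18}$$

It remains to absorb $\Xi^B$ into the Gaussian process. Given $y$, the pairs $(\zeta^B,\eta^B)$ and $(\zeta,\eta)$ have the same covariances. So the increments of $\zeta^B$ are independent of the past of $(\zeta^B,\eta^B)$. Consequently $\widetilde W:=\int_0^\cdot d\widetilde\zeta/\sigma_y$ is a Wiener process plus the adapted drift $k^{-1/2}(\Xi^B)'/\sigma_y$.

The Kullback-Leibler divergence of such a process from Wiener measure is at most half the expected integral of its squared drift (see Lehec, 2013). As $\mathbf E(\Xi^B_l-\Xi^B_{l-1})^2\le C/N_0$, this divergence is at most $CN_0/k$. By Pinsker's inequality, the conditional law of $\widetilde W$ is within $Ck^{-1/2}\log^3k$ of Wiener measure in total variation. The same then holds for its unconditional law.

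We can therefore construct a Wiener process $W$ equal to $\widetilde W$ except with probability $O(k^{-1/2}\log^3k)$. Set $J:=J_\infty(W)$. We have $-\overline F_y\widetilde\zeta=J_y(\widetilde W)$. By (4.17) and the conditional total variation bound,
$$\|J_y(\widetilde W)-J_\infty(\widetilde W)\|_\infty\le CA_n\sqrt{\log k}=o(\sqrt{\log k/k}),$$
except with probability $O(k^{-1/2}\log^3k)$. Together with (4.18), this gives $\Pi_n(v)\le Ck^{1/2-v_1}$. Letting $v_1\uparrow v$ completes (ii).

This coupling does not depend on $r$. Letting $v_1$ decrease slowly to $1/2$ and using (i) proves (iii), as in Section 4.3. $\square$

## Concluding notes

Under (2.1), we have found the exact constant of the best Gaussian approximation in probability to the tail product-limit process, in every $L^r$ norm with $1\le r<\infty$ on a bounded range. We have also found how the constant grows when the failure probability is required to be $k^{-\beta}$, $0<\beta<1/2$: it is multiplied by $\sqrt{1+2\beta}$. Censoring enters only through the factor $x^{1/\gamma_2}$, by which it enlarges the jumps.

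Our proofs do not cover the whole half-line or the supremum norm. For censored data, they also leave open the range $v\ge1$ and the speed of convergence in Theorem 2.1 (i). Theorem 3.1 settles these last two points for the uniform empirical process.

## 5. Appendix

**Lemma 5.1.** *The functions $\hat u_i$ are orthogonal, with*
$$\|\hat u_i\|_2^2=\frac{2+\cos(\pi i/b)}{3\,(2b\sin(\pi i/2b))^2},$$
*and (4.2) holds.*

*Proof.* The function $\hat u_i$ interpolates $\sqrt2\sin(\pi iy)/(2b\sin(\pi i/2b))$ at the points $s/b$. Two piecewise linear functions with node values $x_s,y_s$, vanishing at both ends, have inner product $(6b)^{-1}\sum_sx_s(y_{s-1}+4y_s+y_{s+1})$. The first claim follows from the orthogonality of discrete sines.

Next, grouping terms by the value of $i+j$ gives
$$\sum_{i,j\ge1,\ i+j\le d}\frac1{\pi^2(i^2+j^2+(i+j)^2)}=\frac{\log d}{2\pi^2}\int_0^1\frac{dx}{1-x+x^2}+O(1)=4\kappa\log d+O(1).\tag{5.1}$$

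In system I, $\tau_{ijl}=2^{-1/2}$ if one index is the sum of the other two. It equals $-2^{-1/2}$ if $i+j+l=2b$, and is zero otherwise. We have $\omega_i\ge2i$ and $\omega_i=\pi i(1+O(i^2/b^2))$. The triples with sum $2b$ contribute $O(1)$. Hence $\mathcal S_{\rm I}=\frac16\cdot3\cdot\frac12\cdot4\kappa\log b+O(1)$.

In system II, $\|e_i-\sqrt2\sin(\pi i\,\cdot)\|_\infty\to0$ and $\omega_i/(\pi i)\to1$, uniformly in $i\le b/\log b$. For a fixed odd integer $s$, the product formula for sines gives
$$\tau_{i,j,i+j-s}\to\frac{\sqrt2}{\pi s}\quad\text{as }i,j,b\to\infty.$$
Keep only these triples with $|s|\le s_0$ and $i,j\ge i_0$, in the three possible positions of the largest index. Apply (5.1), let $i_0\to\infty$, and then let $s_0\to\infty$. Since the sum of $2/(\pi s)^2$ over all odd $s\in\mathbb Z$ is $1/2$, we get $\liminf\mathcal S_{\rm II}/\log b\ge\kappa$. $\square$

**Lemma 5.2.** *Let two laws $Q_1,Q_2$ on $\mathbb R^d$ have densities $f_1,f_2\ge1/2$ with respect to the standard Gaussian law $Q_0$. Suppose that $|f_1-f_2|\le\epsilon$, with $\epsilon$ small enough. Then they can be coupled at distance at most $C\epsilon$ almost surely.*

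*Proof.* For a closed set $E$, put $m:=\min(Q_0(E),1-Q_0(E))$. Then $Q_1(E)-Q_2(E)\le\epsilon m$. For $\varrho\le1$, Gaussian isoperimetry gives $Q_2(E^\varrho\setminus E)\ge\frac12Q_0(E^\varrho\setminus E)\ge\varrho m/C$. Hence $Q_1(E)\le Q_2(E^{C\epsilon})$ for all closed $E$. By Strassen's (1965) theorem, this is equivalent to the claim. $\square$

**Lemma 5.3.** *For fixed $b$, there are couplings satisfying (4.13).*

*Proof.* Only large $N$ matters. Put $R:=\log N$ and define the vector $\mathbf X$ by $\Sigma_N=\sqrt N\beta(\mathbf X)$. The cell counts are the values of $(N/b)(1+N^{-1/2}\sum_i\mathbf X_iu_i)$. Let
$$Q(z):=\frac16\int_0^1\Big(\sum_iz_iu_i\Big)^3,\qquad\varphi_N:=\varphi\cdot(1+Q/\sqrt N),$$
where $\varphi$ is the standard normal density on $\mathbb R^{b-1}$. Since $\sum_iu_i^2=b-1$, we have $\sum_j\tau_{ijj}=0$, so $Q=\frac16\sum\tau_{ijl}\mathrm{He}_{ijl}$.

The unit cubes centred at the possible cumulative counts correspond to symmetric tiles of diameter $O(N^{-1/2})$ around the values of $\mathbf X$. Let $\upsilon$ be their volume. Stirling's formula gives, for such values with $|z|\le R+1$,
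$$\mathbf P(\mathbf X=z)=\upsilon\,\varphi_N(z)\big(1+O(R^6/N)\big).$$
By symmetry, the integral of $\varphi_N$ over the tile at $z$ has the same expansion. Spread each such atom over its tile proportionally to $\varphi_N$, and spread the other atoms uniformly. We obtain a vector $\widetilde{\mathbf X}$ with
$$\sqrt N\|\beta(\widetilde{\mathbf X}-\mathbf X)\|_\infty\le1/2,$$
whose density is $\varphi_N(1+O(R^6/N))$ on the ball $|z|\le R$.

Let $V_i:=\omega_i^2\partial_iP$, cut off smoothly between the radii $2R$ and $3R$. The map $z\mapsto z+V(z)/\sqrt N$ is a diffeomorphism for large $N$. By the change of variables formula, $\mathbf Y:=\mathbf N+V(\mathbf N)/\sqrt N$ has density
$$\varphi(z)\Big(1+\frac{z\cdot V(z)-\operatorname{div}V(z)}{\sqrt N}+O(R^6/N)\Big)$$
on the same ball. By (4.1), $z\cdot V-\operatorname{div}V=Q$ there.

Both $\widetilde{\mathbf X}$ and $\mathbf Y$ lie in the ball w.o.p. Replace each density by $\varphi$ outside the ball, and renormalize it inside. This changes each law by less than any power of $1/N$ in total variation. Lemma 5.2 now provides a coupling with $|\widetilde{\mathbf X}-\mathbf Y|\le CR^6/N$ w.o.p.

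Since $\beta(V(z))=\pi_b(z)$ for $|z|\le2R$, we get $\|\varrho_N\|_\infty\le1/2+o(1)$ w.o.p. Every moment of $\|\varrho_N\|_\infty$ is at most polynomial in $N$, so the exceptional event is negligible. $\square$

The next lemma is a variant of the bounds of Carter (2002) and Ouimet (2021), with the perturbation added to the cumulative counts.

**Lemma 5.4.** *Distribute $n$ uniform points among $b\le n$ equal cells. Add independent uniform variables on $[-1/2,1/2]$ to the first $b-1$ cumulative counts. The Kullback-Leibler divergence of the resulting law from that of $(ns/b+\sqrt nB(s/b))_{0<s<b}$ is at most $Cb^2/n$.*

*Proof.* Let $m:=n/b$, let $\mathsf p_m$ be the Poisson mass function with mean $m$, and let $N$ be one cell count. Write the multinomial and the Gaussian increments as independent variables conditioned on their sum. The divergence is then at most
$$b\,\mathbf E\Big[\log\big(\sqrt{2\pi m}\,\mathsf p_m(N)\big)+\frac{(N-m)^2+1/6}{2m}\Big]-\log\big(\sqrt{2\pi n}\,\mathsf p_n(n)\big).$$
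The last term is $O(1/n)$. Put $N^*:=\max(N,1/(2\pi))$. Stirling's lower bound and the inequality $(1+x)\log(1+x)-x\ge x^2/2-x^3/6$ bound the bracket by
$$\frac{(N-m)^3}{6m^2}+\frac12\Big(\frac m{N^*}-1\Big)+\frac1{12m}.$$
We have $\mathbf E(N-m)^3\le m$ and
$$\mathbf E\frac1{N^*}\le\mathbf E\Big[\frac1{N+1}+\frac C{(N+1)(N+2)}\Big]\le\frac1m+\frac C{m^2}.$$
So the divergence is at most $Cb/m$. $\square$

**Lemma 5.5.** *In the setting of Section 4.4.1, w.o.p. we have $|\Xi'|\le N_0$ and*
$$\sup_{[0,1]}\big|k(1-\widehat S/\overline F_y)-\sqrt k\,\zeta-\Xi\big|\le C.$$
*The same holds if $\widehat S$ is the Kaplan-Meier estimator.*

*Proof.* We use (4.15) and the exponential bounds for the supremum and the oscillations of $\alpha_k$ (Shorack and Wellner, 1986, Chapters 9 and 14). They show that, w.o.p., $|\zeta|$ and $|\eta|$ are at most $C\log k$, and both oscillate by at most $\epsilon_k:=CN_0^{-1/2}\log k$ on each $[t_l,t_{l+1}]$. On this event $Y\ge k/C$ and
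$$|\Xi_l-\Xi_{l-1}|\le C\epsilon_k\log k=o(1),$$
which bounds $\Xi'$.

Put $\mathcal Z:=-\sqrt k\log(\widehat S/\overline F_y)$. On the same event,
$$\sqrt k(\mathcal Z-\zeta)(t)=-\int_0^t\frac{\eta(s-)}{1+\eta(s-)/\sqrt k}\,d\zeta(s).$$
On $(t_l,t_{l+1}]$, the integrand differs from $\eta(t_l)$ by at most $2\epsilon_k$. Truncate this predictable difference at $\pm2\epsilon_k$. Its integral against $\zeta$ is a martingale with jumps $O(\epsilon_k/\sqrt k)$ and predictable variation $O(\epsilon_k^2)$. By Bernstein's inequality for martingales, its supremum is at most $\epsilon_k\log k=o(1)$ w.o.p.

Finally,
$$k(1-\widehat S/\overline F_y)=\sqrt k\,\mathcal Z-\tfrac12\mathcal Z^2+O(k^{-1/2}\log^3k),$$
and $\mathcal Z^2=\zeta(t_l)^2+o(1)$ on $[t_l,t_{l+1}]$. This proves the claim for the Nelson-Aalen estimator. When $Y\ge k/C$, the logarithms of the two estimators differ by $O(1/k)$, which gives the last assertion. $\square$
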